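# RELAXED PROJECTION WITH NON-VANISHING STEPS FOR CO-COERCIVE VARIATIONAL INEQUALITIES: CONVERGENCE AND A SHARP LOGARITHMIC RATE

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fukushima's relaxed projection algorithm replaces the constraint of a variational inequality by a subgradient cut, and its steps tend to zero. Yang asked whether they can stay bounded away from zero. For a weakly co-coercive mapping on a compact convex set, with an arbitrary convex constraint, we show that they can if two averaged half-spaces are added to the current cut. The distance to the solution set then tends to zero, and the smallest residual in $N$ iterations is $O(1/\ln N)$, independently of the dimension. This order is optimal among relaxed methods that impose the current cut and choose each step deterministically, between two positive constants, before seeing that cut. Keeping all earlier cuts does not improve it. On suitable affine, strongly monotone problems such methods are exponentially slower than Fukushima's algorithm with vanishing steps.

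*Mathematics Subject Classification.* 90C33, 65K15, 90C60.

*Key words and phrases.* variational inequality, relaxed projection, weakly co-coercive, aggregation of cuts, lower bound.

## 1. Introduction

We study the variational inequality (VI) of finding $x\in C$ with

$$\langle f(x),y-x\rangle\ge 0\quad \forall y\in C,\qquad C=\{x\in X: c(x)\le 0\}. \tag{1.1}$$

Here $X\subset\mathbb R^n$ is a simple compact convex set, such as a ball, and $c$ is convex but possibly nonsmooth. Projecting onto $C$ may be expensive, whereas a subgradient $\xi^k\in\partial c(x^k)$ immediately gives the *cut*

$$L_k=\{y: c(x^k)+\langle \xi^k,y-x^k\rangle\le 0\}\supseteq C .$$

By a *relaxed method* we mean an iteration

$$x^{k+1}=P_{C_k}[x^k-\tau_k f(x^k)],\qquad X\cap L_1\cap\dots\cap L_k\subseteq C_k\subseteq X\cap L_k, \tag{1.2}$$

with closed convex sets $C_k$. The largest choice of $C_k$ gives Fukushima's relaxation [8] of Auslender's algorithm [1]. The smallest keeps every cut, in the manner of Kelley [9].

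The exact projection algorithm converges for a $\mu$-co-coercive mapping with any fixed step below $2\mu$ [7, Section 12.1]. In contrast, the convergence theorems for Fukushima's algorithm and its descendants [2, 8, 12, 16] use vanishing steps. At the end of [15], Yang remarked that this restriction appears essential, but conjectured that some additional condition would remove it. Non-vanishing steps are indeed possible for the split feasibility problem [14], and for extragradient variants when $c$ has a Lipschitz gradient and further conditions hold [4]. Other recent ways of avoiding $P_C$ appear in [3, 6, 13]. For a nonsmooth $c$ and non-vanishing steps, we know of no earlier general convergence theorem for (1.2) with a bounded number of half-spaces, and of no dimension-free rate even when all cuts are kept.

We prove two results about weakly co-coercive mappings on $X$.

1. **Vanishing steps are not needed for convergence.** With three half-spaces in $C_k$, any steps in a compact subinterval of $(0,2\mu)$ drive the distance to the solution set to zero. No smoothness or constraint qualification is needed, and $\min_{k\le N}\|x^{k+1}-x^k\|=O(1/\ln N)$ (Theorems 3.4 and 3.5).
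2. **Non-vanishing steps have an exponential cost.** Suppose $\tau_k$ lies between two positive constants and is chosen deterministically before $L_k$ is seen. Then no choice of the sets in (1.2) improves the order $1/\ln N$ (Theorem 4.2). The hard problems are affine and strongly monotone, satisfy Slater's condition, and have dimension $O(\ln^5N)$. The first $N$ iterates stay at distance at least $1/3$ from the solution, whereas vanishing steps get closer in $O(\ln^4N)$ iterations.

Several ingredients have precedents. Aggregation of cuts goes back to Kiwiel [10], and the half-spaces that we average are of the kind used by Censor, Gibali and Reich [5]. Combining monotonicity with a convolution kernel is the idea behind the multipliers of Zames and Falb [17]. The lower bound is inspired by the logarithmic norm of triangular truncation [11], and by the "larger number" games that slow down the double oracle algorithm [18].

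Section 2 states the assumptions and the algorithm. Section 3 proves convergence, Section 4 proves the lower bound, and Section 5 concludes.

## 2. Assumptions and Algorithm

Norms and projections are Euclidean. In Sections 2 and 3 we assume the following.

**(A)** $X$ is compact, convex and contained in a ball of radius $R$. The function $c:\mathbb R^n\to\mathbb R$ is convex, and $C\ne\emptyset$.

**(B)** $f$ is continuous and weakly co-coercive on $X$: for some positive continuous function $g$,
$$\langle f(x)-f(y),x-y\rangle\ge g(x,y)\|f(x)-f(y)\|^2\qquad\forall x,y\in X .$$

**(C)** $0<\tau_-\le\tau_k\le\tau_+<2\mu$ for all $k$, where $\mu=\min_{X\times X}g$.

The solution set $S$ is then nonempty and compact. Put
$$\Gamma=\max_X\|f\|,\qquad q=\sqrt{\tau_+/(2\mu)}<1,\qquad d^k=x^{k+1}-x^k .$$

**Remark.** The unbounded feasible sets of [15] can be reduced to this setting. The coercivity and nonvanishing conditions there give a feasible $z$ and a radius $R$ such that $\langle f(x),x-z\rangle>0$ for feasible $x$ with $\|x-z\|\ge R$. Intersecting with $X=\bar B(z,R)$ therefore leaves the solutions unchanged. Since relaxed iterates may be infeasible, (B) is required on $X$ and not only on $C$. If $f$ has no zero in $X$, condition (C) admits Auslender's steps $\tau_k=\rho_k/\|f(x^k)\|$ whenever $\inf\rho_k>0$ and $\sup\rho_k<2\mu\min_X\|f\|$.

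Each step of (1.2) produces an affine function

$$a_k(y)=\langle f(x^k)+d^k/\tau_k,\;x^{k+1}-y\rangle,\qquad a_k\le0\ \text{ on } C_k\supseteq C. \tag{2.1}$$

The inequality is the characterization of the projection. Together with $x^{k+1}\in L_k$, it gives

$$c(x^k)\le\|\xi^k\|\,\|d^k\|,\qquad \max_{y\in C}\langle f(x^k),x^k-y\rangle\le(\Gamma+2R/\tau_-)\|d^k\| . \tag{2.2}$$

We therefore call $\|d^k\|$ the *residual*. For $y\in C$, inequality (2.1) can also be written as

$$\|x^{k+1}-y\|^2\le\|x^k-y\|^2-\|d^k\|^2-2\tau_k\langle f(x^k),x^{k+1}-y\rangle . \tag{2.3}$$

Our algorithm averages the functions $a_k$ on many time scales at once.

**Algorithm 1.** Choose $x^1\in X$ and set $u_0\equiv0$. Split the positive integers into consecutive stages $I_1,I_2,\dots$ with $|I_M|=8^M$. At the start of stage $M$, set
$$h_m\equiv0,\qquad \beta_m=2^{m-2M},\qquad p_m=m\qquad(m=1,\dots,M).$$
For each $k\in I_M$ in turn, compute $x^{k+1}=P_{C_k}[x^k-\tau_kf(x^k)]$, where

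$$C_k=\Big\{y\in X\cap L_k:\ \sum_{m=1}^Mp_mh_m(y)\le0,\ \ u_{M-1}(y)\le0\Big\}, \tag{2.4}$$

and then replace each $h_m$ by $e^{-\beta_m\tau_k}h_m+(1-e^{-\beta_m\tau_k})a_k$. At the end of the stage, set $u_M=8^{-M}\sum_{k\in I_M}a_k$.

**Remark.** By induction and (2.1), the functions in (2.4) are nonpositive on $X\cap L_1\cap\dots\cap L_k$. Thus Algorithm 1 is well defined and has the form (1.2). The proofs in Section 3 use only (2.1) and the fact that $x^{k+1}$ satisfies the constraints in (2.4). They therefore also apply to the method that keeps all cuts.

An iteration needs one value of $f$, one cut and $O(\ln k)$ stored vectors. If $X$ is a ball, the projection is explicit: each of the eight possible sets of active half-spaces leads to a projection onto a ball in an affine subspace.

## 3. Convergence

In this section the constants in $O(\cdot)$ depend only on $\mu,\tau_-,\tau_+,R,\Gamma$. After a translation, $\|x\|\le R$ on $X$. Note that $a_k=O(1)$ on $X$.

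Fix a stage $M$ and positive weights $p_1,\dots,p_M$ with sum $p$. Define
$$w(t)=\frac1p\sum_mp_m\beta_me^{-\beta_mt}\quad(t\ge0),\qquad w(t)=0\quad(t<0),\qquad W(t)=\int_t^\infty w .$$
The kernel $w$ decreases on $[0,\infty)$, and

$$W(0)=1,\qquad w(0)\le2^{-M},\qquad\int_0^\infty W\le4^M . \tag{3.1}$$

Moreover $1-\int w(t)e^{-i\theta t}dt=U(\theta)+iV(\theta)$, where
$$U(\theta)=\frac1p\sum_m p_m\frac{\theta^2}{\beta_m^2+\theta^2}\in[0,1],\qquad V(\theta)=\frac1p\sum_mp_m\frac{\beta_m\theta}{\beta_m^2+\theta^2}.$$
Monotonicity will control the terms containing $U$, but not those containing $V$. The purpose of using many time scales is to make $V$ small.

**Lemma 3.1.** *(a) If $p_m=m$, then $|V|\le(16/M)\sqrt U$.*

*(b) If $p_m=(1+\varepsilon)^m$ with $0<\varepsilon\le1/2$, then $|V|\le16\varepsilon U+8(1+\varepsilon)^{-M}$.*

**Proof:** Put $\zeta=4^M|\theta|$. Let $j=0$ if $\zeta<2$, and $j=\min\{M,\lfloor\log_2\zeta\rfloor\}$ otherwise. For $m\le j$, the fraction in $U$ is at least $1/2$, and the fraction in $V$ has modulus at most $2^{m-j}$. For $j<m\le M$, the latter has modulus at most $\zeta2^{-m}\le2^{j+1-m}$.

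(a) If $j=0$, then $p|V|\le2\zeta$ and $pU\ge\zeta^2/8$. If $j\ge1$, then $p|V|\le2j+(2j+4)$ and $pU\ge j(j+1)/4\ge(j+1)^2/8$. In both cases $(pV)^2\le128\,pU$. The claim follows from $p\ge M^2/2$.

(b) Summing geometric series gives $p|V|\le8(1+\varepsilon)^j$ and $2\varepsilon pU\ge(1+\varepsilon)^j-1$. Now use $p\ge(1+\varepsilon)^M$. ∎

Assign to the indices $k\in I_M$ consecutive intervals $[t_k,t_{k+1})$ of lengths $\tau_k$, starting at $0$. Their union is $[0,T)$, with $T\le8^M\tau_+$. On $[t_k,t_{k+1})$ put
$$x(t)=x^k,\qquad y(t)=x^{k+1},\qquad d(t)=d^k,\qquad F(t)=f(x^k),$$
and extend these functions by zero outside $[0,T)$. Define
$$r_M^2=8^{-M}\sum_{k\in I_M}\|d^k\|^2,\qquad J=\iint_{0<s<t<T}w(t-s)\langle F(s),y(s)-y(t)\rangle\,ds\,dt .$$
The norms in $L^2(\mathbb R)$ satisfy

$$\|d\|_2^2\le8^M\tau_+r_M^2,\qquad\|y\|_2^2\le8^M\tau_+R^2 . \tag{3.2}$$

**Lemma 3.2.** $\frac12\,8^Mr_M^2+J\le O(4^M)$.

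**Proof:** Let $k(s)$ be the index of the interval containing $s$. For $v\in X$ put
$$H(t,v)=\int_0^tw(t-s)\,a_{k(s)}(v)\,ds .$$
The update of $h_m$ shows that $pH(t_k,\cdot)$ is the function $\sum p_mh_m$ used in iteration $k$. Hence $H(t_k,x^{k+1})\le0$. By (3.1), $H$ is Lipschitz in $t$ with constant $O(2^{-M})$. Thus $H(t,y(t))\le O(2^{-M})$, and

$$\int_0^TH(t,y(t))\,dt\le O(4^M). \tag{3.3}$$

Let $\ell$ be the piecewise linear curve with $\ell(t_k)=x^k$. For $s\in(t_k,t_{k+1})$,
$$a_k(v)=\langle F(s),y(s)-v\rangle+\frac{d}{ds}\,\frac12\|\ell(s)-v\|^2+(t_{k+1}-s)\frac{\|d^k\|^2}{\tau_k^2}.$$
Insert this in (3.3). The first term contributes $J$. Integration by parts shows that the second contributes $O(w(0))$ for each $t$, hence $O(4^M)$ in total. The third term is $O(1)$, and its integral over $[0,T)$ is $\frac12 8^Mr_M^2$. In (3.3) it carries the weight $1-W(T-s)$, so by (3.1) it contributes $\frac128^Mr_M^2+O(4^M)$. ∎

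For $\phi,\chi\in L^2(\mathbb R;\mathbb R^n)$ define
$$\mathcal E(\phi,\chi)=\frac14\iint_{\mathbb R^2}w(|t-s|)\langle\phi(t)-\phi(s),\chi(t)-\chi(s)\rangle\,ds\,dt=\operatorname{Re}\int U\langle\hat\phi,\hat\chi\rangle\,d\theta .$$
Hats denote the unitary Fourier transform, and the second equality is Plancherel's theorem. The seminorm $[\phi]=\mathcal E(\phi,\phi)^{1/2}$ is at most $\|\phi\|_2$.

**Lemma 3.3.** *We have*

$$\mathcal E(F,x)\ge\mu[F]^2-O(4^M), \tag{3.4}$$

$$\tfrac12\,8^Mr_M^2+\mathcal E(F,x)\le[F]\,\|d\|_2+\int|V|\,\|\hat F\|\,\|\hat y\|\,d\theta+O(4^M). \tag{3.5}$$

**Proof:** For (3.4), apply (B) to the pairs $s,t\in[0,T)$. The pairs with exactly one point in $[0,T)$ have total weight at most $4\int_0^\infty W$, and the integrands are $O(1)$. All other pairs contribute zero.

Next, (3.1) and Plancherel's theorem give
$$J=\int\langle F-w*F,y\rangle\,dt+O(4^M)\ge\mathcal E(F,y)-\int|V|\,\|\hat F\|\,\|\hat y\|\,d\theta-O(4^M).$$
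Since $y=x+d$, we have $\mathcal E(F,y)\ge\mathcal E(F,x)-[F]\|d\|_2$. Lemma 3.2 now yields (3.5). ∎

**Theorem 3.4.** *Under (A)–(C), Algorithm 1 satisfies*
$$r_M\le\frac{16\,qR}{(1-q)M}+O(2^{-M/2}).$$
*In particular, $\min_{k\le N}\|x^{k+1}-x^k\|=O(1/\ln N)$, with a constant independent of $n$ and $c$.*

**Proof:** By Lemma 3.1(a) and the Cauchy–Schwarz inequality, the integral in (3.5) is at most $(16/M)[F]\|y\|_2$. With (3.4) we obtain
$$\tfrac128^Mr_M^2\le-\mu[F]^2+[F]\Big(\|d\|_2+\frac{16}M\|y\|_2\Big)+O(4^M)\le\frac1{4\mu}\Big(\|d\|_2+\frac{16}M\|y\|_2\Big)^2+O(4^M).$$
By (3.2), this gives $r_M^2\le q^2(r_M+16R/M)^2+O(2^{-M})$. Taking square roots proves the first claim. For $N\ge8$, the last stage completed within $N$ iterations has $8^M\ge N/10$, which proves the second. ∎

The half-space $\{u_{M-1}\le0\}$ has not been used yet. It turns this estimate on averages into a statement about the whole sequence.

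**Theorem 3.5.** *Under (A)–(C), Algorithm 1 satisfies $\operatorname{dist}(x^k,S)\to0$ and $d^k\to0$. In particular, if (1.1) has a unique solution, then $\{x^k\}$ converges to it.*

**Proof:** Put $e_k=\operatorname{dist}(x^k,S)$. The subgradients of $c$ are bounded on $X$. By (2.2) and compactness, for every $\varepsilon>0$ there is $\delta\in(0,\varepsilon]$ such that

$$\|d^k\|\le\delta\ \Longrightarrow\ e_k\le\varepsilon . \tag{3.6}$$

If $x',x''\in S$, adding their variational inequalities and using (B) gives $f(x')=f(x'')=:f^*$. The same two inequalities then give $\langle f^*,x'-x''\rangle=0$. Hence $a^*(y)=\langle f^*,x^*-y\rangle$ does not depend on the choice of $x^*\in S$. Since $f$ is $1/\mu$-Lipschitz,
$$\max_X|a_k-a^*|=O(e_k+\|d^k\|).$$
The fraction of indices in $I_M$ with $\|d^k\|>\delta$ is at most $r_M^2/\delta^2$, which tends to zero. By (3.6), it follows that $u_M\to a^*$ uniformly on $X$. The last constraint in (2.4) therefore gives $a^*(x^{k+1})\le\eta_k$ for some sequence $0\le\eta_k\to0$.

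For $x^*\in S$, condition (B) implies
$$\langle f(x^k)-f^*,x^{k+1}-x^*\rangle\ge\mu\|f(x^k)-f^*\|^2-\|f(x^k)-f^*\|\,\|d^k\|\ge-\frac{\|d^k\|^2}{4\mu}.$$
Taking $y=P_S(x^k)$ in (2.3), we get

$$e_{k+1}^2\le e_k^2-(1-q^2)\|d^k\|^2+2\tau_+\eta_k . \tag{3.7}$$

For large $k$ we have $2\tau_+\eta_k\le\frac12(1-q^2)\delta^2$. If such a $k$ has $e_k>\varepsilon$, then (3.6) and (3.7) show that $e_k^2$ decreases by at least $\frac12(1-q^2)\delta^2$. If $e_k\le\varepsilon$, then $e_{k+1}^2\le2\varepsilon^2$. Hence $\limsup e_k^2\le2\varepsilon^2$. Thus $e_k\to0$, and (3.7) gives $d^k\to0$. ∎

The rate is polynomial in two special cases.

**Proposition 3.6.** *Assume (A)–(C).*

*(a) If $f$ is a gradient and $\tau_+<\mu$, then Algorithm 1 gives $\min_{k\le N}\|d^k\|=O(N^{-1/6})$.*

*(b) Let $f$ be strongly monotone with modulus $\alpha\le1/\mu$. There is $s\in(0,1)$, depending only on $q$, such that Algorithm 1 with weights $p_m=(1+\varepsilon)^m$, $\varepsilon=s\sqrt{\alpha\mu}/16$, gives $\min_{k\le N}\|d^k\|=O(N^{-\varepsilon/5})$.*

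**Proof:** (a) Write $f=\nabla\varphi$ with $|\varphi|\le2R\Gamma$ on $X$. Convexity and the descent lemma give
$$\langle f(x^k),x^{k+1}-v\rangle\ge\varphi(x^{k+1})-\varphi(v)-\frac{\|d^k\|^2}{2\mu}\qquad(v\in X).$$
By (3.1), the terms containing $\varphi$ contribute $O(4^M)$ to $J$. So $J\ge-\|d\|_2^2/(2\mu)-O(4^M)$, and Lemma 3.2 gives $(1-\tau_+/\mu)r_M^2=O(2^{-M})$.

(b) Choose $s$ with $q^2(1+s)^2<1-s$. As in (3.4), $\mathcal E(F,x)\ge\alpha[x]^2-O(4^M)$. Hence
$$16\varepsilon[F][x]\le\tfrac s2\big(\mu[F]^2+\alpha[x]^2\big)\le s\,\mathcal E(F,x)+O(4^M).$$
By Lemma 3.1(b), the integral in (3.5) is at most $16\varepsilon[F]([x]+\|d\|_2)+O(8^M(1+\varepsilon)^{-M})$. Since $16\varepsilon\le s$,
$$\tfrac128^Mr_M^2\le-(1-s)\mu[F]^2+(1+s)[F]\|d\|_2+O\big(8^M(1+\varepsilon)^{-M}\big).$$
Maximizing over $[F]$ and using (3.2) gives $r_M^2=O((1+\varepsilon)^{-M})$. Finally, $\ln(1+\varepsilon)/(2\ln8)\ge\varepsilon/5$ for $\varepsilon\le1/16$. ∎

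The current cut alone is not enough for convergence, however small the fixed step is.

**Example 1.** Let $f\equiv(0,1)^T$ and $c(x)=|x_1|-x_2$, and let $X$ be a large disc centered at $0$. Slater's condition and all the assumptions of [15] on the problem hold, and $S=\{0\}$. Take $\tau_k=\tau$ and $C_k=X\cap L_k$. At $(\tau/2,-\tau/2)$ the cut is $y_1\le y_2$, so the next iterate is $(-\tau/2,-\tau/2)$. By symmetry, the iteration alternates between these two points forever. By Theorem 3.5, Algorithm 1 with the same step converges to $0$.

## 4. A Lower Bound

We construct a trajectory on which each new iterate already satisfies all earlier cuts. Remembering those cuts then has no effect. In the next lemma, implied constants depend only on $\mu$ and $\tau_-$.

**Lemma 4.1.** *Let $\mu\ge1$ and $0<\tau_-\le1$. For every large $N$ there are an integer $\nu=O(\ln^5N)$, numbers $Z\asymp\ln^2N$ and $\alpha\asymp\ln^{-2}N$, a linear map $A$ of $\mathbb R^{2\nu}$, and a curve $\gamma$ on the unit sphere with the following properties. The map $A$ is $\mu$-co-coercive and $\alpha$-strongly monotone. For $s\in[0,N]$, $t\in[0,2N]$ and $\tau\in[\tau_-,1]$, put*
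$$\Lambda(t)=Z\Big\langle A\gamma(s)+\frac{\gamma(s+\tau)-\gamma(s)}\tau,\ \gamma(t)\Big\rangle .$$
*Then:*

*(a) $\Lambda(t)>\Lambda(s+\tau)$ if $t\ge s+\tau+\tau_-$, and $\Lambda(t)>\Lambda(s)$ if $t\le s-\tau_-$;*

*(b) $\frac12\le\Lambda(s+\tau)-\Lambda(s)\le2$ and $\Lambda(s+\tau)\le1$;*

*(c) $Z\,|\langle A\gamma(2N),\gamma(t)\rangle|\le2$;*

*(d) $\|\gamma(s+\tau)-\gamma(s)\|^2\ge\tau_-/(4Z)$ and $\langle\gamma(s),\gamma(2N)\rangle\le2/3$.*

**Proof:** *Step 1: a distribution of frequencies.* Write $\operatorname{sinc}u=\sin u/u$. This function decreases strictly on $[0,\pi]$ and is at most $1/\pi<\operatorname{sinc}2$ beyond $\pi$. So there is $\delta\in(0,1]$, depending only on $\tau_-$, such that

$$\operatorname{sinc}u-\operatorname{sinc}u'\ge\delta\qquad\text{if }|u|\le1,\ |u'|\ge|u|+\tau_- . \tag{4.1}$$

Put $b=\tau_-\delta/(100\mu)$, $\omega=b^2/\ln N$ and $\Omega=[N^{-2},N]$. On $\Omega$ define
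$$\sigma(\theta)=\begin{cases}-b\theta,&\omega\le\theta\le1,\\ \omega,&\text{otherwise},\end{cases}\qquad\psi(\theta)=\frac1{\pi\theta(\theta+\sigma(\theta))},\qquad\lambda=2\mu\sigma^2+i\sigma .$$
Since $2\mu|\sigma|\le1$, we have $\operatorname{Re}\lambda\ge\mu|\lambda|^2$, and hence $|\lambda|\le1$. Also $\operatorname{Re}\lambda\ge\alpha:=2\mu b^2\omega^2$.

The integral of $\psi$ over $[N^{-2},\omega]$ is $\frac1{\pi\omega}\ln\frac{1+\omega N^2}2$, and its integral over $[\omega,N]$ is at most $1/\omega$. Therefore

$$Z:=\int_\Omega\psi=(1+o(1))\frac{2\ln N}{\pi\omega}. \tag{4.2}$$

Define
$$K(v)=\int_\Omega\psi\cos\theta v\,d\theta,\quad\Phi_0(v)=2\mu\int_\Omega\psi\sigma^2\cos\theta v\,d\theta,\quad\Phi_1(v)=\int_\Omega\psi\sigma\sin\theta v\,d\theta .$$
For large $N$, (4.2) gives

$$|\Phi_0|\le2\mu\Big(\omega^2Z+\frac{b^2}{\pi(1-b)}\Big)\le3\mu b^2 . \tag{4.3}$$

Next, $\Phi_1'(v)=\frac1\pi\int_\Omega\frac\sigma{\theta+\sigma}\cos\theta v\,d\theta$. Put $b'=b/(\pi(1-b))$. Splitting the integral at $\omega$ and $1$ gives

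$$|\Phi_1'(v)+b'\operatorname{sinc}v|\le(2\omega+\omega\ln N)/\pi\le b^2 . \tag{4.4}$$

*Step 2: the curve.* Draw $\theta_1,\dots,\theta_\nu$ independently with density $\psi/Z$. In $\mathbb C^\nu=\mathbb R^{2\nu}$ put
$$\gamma(t)=\nu^{-1/2}(e^{i\theta_1t},\dots,e^{i\theta_\nu t}),\qquad A=\operatorname{diag}(\lambda(\theta_j)).$$
The map $A$ has the required properties. The real inner products $\langle\gamma(s),\gamma(s+v)\rangle$ and $\langle A\gamma(s),\gamma(s+v)\rangle$ do not depend on $s$. They are sample means with expectations $K(v)/Z$ and $(\Phi_0+\Phi_1)(v)/Z$, respectively. Their summands are bounded by $1$ and are $N$-Lipschitz in $v$.

Apply Hoeffding's inequality and a union bound on a grid of mesh $N^{-2}$ in $[-3N,3N]$. For some $\nu=O(Z^2\ln N)$, there is a sample for which both means differ from their expectations by at most

$$\tau_-b^2/(3Z)\qquad\text{for all }|v|\le3N . \tag{4.5}$$

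Fix such a sample.

*Step 3: proof of (a) and (b).* Let $v=t-s$. By (4.5), $\Lambda(t)$ differs by at most $b^2$ from
$$\Phi_0(v)+\Phi_1(v)+\frac{K(v-\tau)-K(v)}\tau .$$
Since $\psi=\frac1{\pi\theta^2}-\frac{\psi\sigma}\theta$, this expression equals
$$\Phi_0(v)+\int_0^\tau\Big(1-\frac u\tau\Big)\Phi_1'(v-u)\,du+\frac1{\pi\tau}\int_\Omega\frac{\cos\theta(v-\tau)-\cos\theta v}{\theta^2}\,d\theta .$$
Extending the last integral to $(0,\infty)$ changes the expression by $O(1/N)$. Because $\int_0^\infty(1-\cos\theta v)\theta^{-2}d\theta=\pi|v|/2$, estimates (4.3) and (4.4) give, for large $N$,

$$\Lambda(s+v)=\frac{|v|-|v-\tau|}{2\tau}-b'\int_0^\tau\Big(1-\frac u\tau\Big)\operatorname{sinc}(v-u)\,du+E,\qquad|E|\le5\mu b^2 . \tag{4.6}$$

The first term is $1/2$ for $v\ge\tau$ and $-1/2$ for $v\le0$. As $b\le\mu b\le1/100$, statement (b) follows.

For (a), compare $v\ge\tau+\tau_-$ with $v=\tau$, and compare $v\le-\tau_-$ with $v=0$. In both cases the first term of (4.6) is unchanged. By (4.1), the second term increases by at least $b'\delta\tau_-/2>15\mu b^2$. This exceeds the two errors combined.

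*Step 4: proof of (c) and (d).* We have $\Phi_1(v)=\frac1\pi\int_\Omega\frac\sigma{\theta+\sigma}\frac{\sin\theta v}\theta\,d\theta$. On each of the three pieces of $\Omega$, the factor $\sigma/(\theta+\sigma)$ has constant sign and nonincreasing modulus at most $1$. Integrals of $\sin(\theta v)/\theta$ over subintervals of $(0,\infty)$ have modulus at most $2$. The second mean value theorem gives $|\Phi_1|\le6/\pi$. Together with (4.3) and (4.5), this proves (c).

Next, for large $N$,
$$K(0)-K(\tau)\ge\int_1^N\frac{1-\cos\theta\tau}{2\pi\theta^2}\,d\theta\ge\frac1{2\pi}\Big(\frac{\pi\tau}2-\frac{\tau^2}2-\frac2N\Big)\ge\frac\tau{2\pi}.$$
With (4.5), this proves the first part of (d).

Finally, let $v\ge N$ and split the integral $K(v)$ at $1/N$ and $\omega$. The three parts are at most $\ln N/(\pi\omega)$, $2\psi(1/N)/v\le2/(\pi\omega)$ and $1/\omega$. The middle bound again uses the second mean value theorem. Thus $K(v)/Z\le1/2+o(1)$ by (4.2), and (4.5) proves the second part of (d). ∎

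By a *step rule* we mean a deterministic choice of $\tau_k\in[\tau_-,\tau_+]$ from $k$, the mapping $f$, the iterates $x^1,\dots,x^k$, and the data $c(x^j),\xi^j$ for $j<k$. Every prescribed sequence of steps in this interval is an example.

**Theorem 4.2.** *Let $\mu>0$ and $0<\tau_-\le\tau_+$. There are constants $\kappa$ and $N_0$, depending only on these numbers, with the following property. For every $N\ge N_0$ and every step rule, there are a problem (1.1) with $X=\bar B(0,2)\subset\mathbb R^n$, $n\le\kappa\ln^5N$, and a point $x^1\in X$ such that:*

*(i) $f$ is affine, $\mu$-co-coercive and strongly monotone with modulus at least $1/(\kappa\ln^2N)$, and $0<\|f\|\le\kappa$ on $X$;*

*(ii) $c$ is convex, piecewise linear and $\kappa$-Lipschitz, and $c(z)\le-1/10$ for some $z\in X$;*

*(iii) for every choice of the sets $C_k$ in (1.2),*
$$\|x^{k+1}-x^k\|\ge\frac1{\kappa\ln N}\qquad(k=1,\dots,N),$$
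*and every convex combination of $x^1,\dots,x^N$ is at distance at least $1/3$ from the unique solution.*

**Proof:** Rescaling $f$ and the steps, we may assume $\tau_+=1$. Increasing $\mu$ only strengthens (i), so we may also assume $\mu\ge1$. Take the objects of Lemma 4.1, and on $\mathbb R^{2\nu}\times\mathbb R$ define
$$f(v,\zeta)=(Av,\ 1+\alpha\zeta).$$
Statement (i) holds for large $N$.

Starting from $t_1=0$, define recursively
$$x^k=(\gamma(t_k),0),\qquad t_{k+1}=t_k+\tau_k,\qquad s_k=Za_k(x^k),$$
with $a_k$ given by the formula in (2.1). Here $\tau_k$ is the output of the step rule when the earlier data are $c(x^j)=1/Z$ and $\xi^j=\nabla a_j/s_j$. These data depend only on steps already chosen, so the recursion is well defined. Note that $t_{N+1}\le N$.

Let $\Lambda_k$ be the function of Lemma 4.1 for $s=t_k$ and $\tau=\tau_k$. Then

$$Z\,a_k\big((\gamma(t),0)\big)=\Lambda_k(t_{k+1})-\Lambda_k(t), \tag{4.7}$$

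so $s_k\in[1/2,2]$ by (b). Put
$$x^*=(\gamma(2N),0),\qquad a^*(y)=\langle f(x^*),x^*-y\rangle,\qquad c=\max\Big\{\frac{a^*}5,\frac{a_1}{s_1},\dots,\frac{a_N}{s_N}\Big\}.$$

By (4.7) and (a), $a_k(x^*)<0$ for all $k\le N$. Hence $x^*\in C$. Since $a^*\le0$ on $C$, the point $x^*$ solves (1.1), and it is the only solution by strong monotonicity.

At $z=(0,1)$, statements (b) and (c) give $a_k(z)\le1/Z-1$ and $a^*(z)\le2/Z-1$. Thus $c(z)\le-1/10$ for large $N$. The gradients of all pieces of $c$ are bounded in terms of $\tau_-$. This proves (ii).

We now identify the cut at $x^k$. By (4.7), (a) and (c),
$$a_j(x^k)\le0\quad(j<k),\qquad\frac{a_j(x^k)}{s_j}<\frac1Z\quad(j>k),\qquad\frac{a^*(x^k)}5\le\frac4{5Z}.$$
On the other hand, $a_k(x^k)/s_k=1/Z$. So $a_k/s_k$ is the only active piece of $c$ at $x^k$. The data supplied to the step rule are therefore the true data, and $L_k=\{a_k\le0\}$.

By construction,
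$$a_k(x^{k+1})=0,\qquad x^k-\tau_kf(x^k)-x^{k+1}=\tau_k\nabla a_k .$$
Hence $x^{k+1}$ is the projection of $x^k-\tau_kf(x^k)$ onto $L_k$. By (4.7) and (a), it also belongs to $X\cap L_1\cap\dots\cap L_k$. It is therefore the projection onto every set $C_k$ allowed in (1.2), and all these methods generate the sequence just constructed.

The first part of (d) gives the bound on the residuals. By the second part, any convex combination $\bar x$ of $x^1,\dots,x^N$ satisfies $\|x^*-\bar x\|\ge\langle x^*,x^*-\bar x\rangle\ge1/3$. ∎

Thus the order in Theorem 3.4 is optimal for these methods. The exponent in Proposition 3.6(b) is also optimal up to a logarithmic factor. Indeed, suppose that a residual bound $O(N^{-e})$ holds for strongly monotone problems of modulus $\alpha$, with a constant independent of $\alpha$. Taking $N=\lfloor\exp((\kappa\alpha)^{-1/2})\rfloor$ in Theorem 4.2 forces $e=O(\sqrt\alpha\,\ln(1/\alpha))$ as $\alpha\to0$.

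The same problems are easy with vanishing steps. The following estimate is of a standard kind (compare [12]), and we include it to make the comparison exact.

**Proposition 4.3.** *Consider a problem from Theorem 4.2, and put $\alpha=1/(\kappa\ln^2N)$. Fukushima's choice $C_k=X\cap L_k$ with $\tau_k=1/(\alpha(k+1))$ gives $\|x^k-x^*\|^2=O(\ln^4N/k)$ for $k\ge2$, with a constant depending only on $\kappa$.*

**Proof:** Moving from $x^k$ toward $z$ shows that $\operatorname{dist}(x^k,C)\le40\max\{c(x^k),0\}\le40\kappa\|d^k\|$. Put $e_k=\|x^k-x^*\|$ and $B=40\kappa^2+\kappa$. Then
$$\langle f(x^k),x^{k+1}-x^*\rangle\ge\alpha e_k^2-\kappa\operatorname{dist}(x^k,C)-\kappa\|d^k\|\ge\alpha e_k^2-B\|d^k\| .$$
By (2.3), $e_{k+1}^2\le(1-2\alpha\tau_k)e_k^2+B^2\tau_k^2$. Induction gives $e_k^2\le B^2/(\alpha^2k)$ for $k\ge2$. ∎

## 5. Conclusion

Both parts of Yang's closing remark in [15] have a precise counterpart. Under (A)–(C), a relaxed method converges with non-vanishing steps if it carries two averaged half-spaces, with no further condition on the constraint. However, within the scheme (1.2) and the step rules of Section 4, no amount of memory gives a worst-case residual of smaller order than $1/\ln N$, while vanishing steps solve the hard problems at a polynomial rate. Proposition 3.6(a) shows that, for $\tau_+<\mu$, this loss cannot occur for gradient mappings.

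Three questions remain. When $S$ is not a singleton, we have proved convergence to $S$ but not to a single point. Algorithm 1 stores $O(\ln k)$ vectors, and we do not know whether a bounded number suffices. Finally, Theorem 4.2 does not cover methods that discard the current cut, take cuts at additional points, or choose the step after examining the current cut.
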